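# A short convergence proof for the general viscosity iterative method for a sequence of quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wang proved strong convergence of a viscosity iteration for a sequence of quasi-nonexpansive self-mappings $S_i$ of a closed convex subset of a real Hilbert space, assuming that they have a common fixed point and that each $I-S_i$ is demiclosed at $0$. We give a short, self-contained proof of their theorem under exactly their hypotheses. It consists of one inequality and one weak compactness argument. It needs no preliminary bound on the iterates, no case distinction and no sequence lemma of Maingé type. With the other hypotheses unchanged, the same proof allows the relaxation parameters $\lambda_n$ to approach $0$ or $1$, provided that the viscosity parameters satisfy $\alpha_n=o(\lambda_n(1-\lambda_n))$.

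*Keywords:* Quasi-nonexpansive mapping, viscosity iterative method, common fixed point, variational inequality.

*2020 MSC:* 47H09, 47H10, 47J20, 47J26.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $Fix(T)$ is the set of fixed points of a mapping $T:C\to C$. We call $T$ *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-z\|\le\|x-z\|$ whenever $x\in C$ and $z\in Fix(T)$. We say that $I-T$ is *demiclosed at $0$* if $Tz=z$ whenever a sequence $\{y_k\}\subset C$ converges weakly to $z$ and $\|y_k-Ty_k\|\to0$.

The viscosity method goes back to Moudafi [8]. For a nonexpansive mapping $T$ and a contraction $f$, it takes the form
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n .$$
Maingé [7] treated quasi-nonexpansive $T$ with $I-T$ demiclosed at $0$, replacing $T$ by an average of $I$ and $T$. Aoyama and Kohsaka [2] let both mappings vary:
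$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)T_nx_n .$$
In their theorem, $\{T_n\}$ is a strongly quasi-nonexpansive sequence satisfying a joint demiclosedness condition.

Zhang and Wang [14] then studied the process
$$x_{n+1}=\alpha_nf_n(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_i^{\lambda_n}x_n,\qquad S_i^{\lambda_n}=(1-\lambda_n)I+\lambda_nS_i, \tag{1.1}$$
where the $S_i$ are quasi-nonexpansive. Their main result is restated below as Theorem 3.1.

We know three ways of proving results of this kind.

1. The proof in [14] bounds the iterates, derives two different recursive inequalities, and studies an auxiliary parameter sequence. It then applies a lemma of He and Yang [5], which packages the two-case subsequence argument of Maingé [6].

2. One can verify the hypotheses of a general theorem such as that of [2]. Aoyama's simple proof for two mappings and a constant $f_n$ [1, Section 5] is of this type. The convergence argument then lies inside the quoted theorem.

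3. One can move a negative residual, divided by $\alpha_n$, into the error term of Xu's lemma [9]. We recall this device from work on split feasibility problems, for instance [12], and have not traced its first use. In the form known to us, one first bounds the iterates and checks that the upper limit of the error term is finite. One then estimates the residuals and $x_{n+1}-x_n$ along a subsequence.

Our proof is closest to the third, and it borrows that device. The simplification comes from counting the identity as one of the mappings and measuring every residual from the *new* iterate $x_{n+1}$. Polarization then gives a single inequality whose error term contains two useful negative quantities. One bounds $x_{n+1}$ at the only indices where a bound is needed. The other controls $x_n-x_{n+1}$ and all the $S_ix_n-x_{n+1}$ together. Thus the boundedness step, the inequality for averaged mappings and the separate estimate of $x_{n+1}-x_n$ all disappear. No result of [14] or [2] is used.

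## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Let $\emptyset\ne\Omega\subset C$ and $0\le\theta<1$. Following [2], a mapping $f:C\to C$ is a *$\theta$-contraction with respect to $\Omega$* if
$$\|f(x)-f(z)\|\le\theta\|x-z\|,\qquad x\in C,\ z\in\Omega .$$
A sequence $\{f_n\}$ is *stable on $\Omega$* if $f_n(z)=f_1(z)$ for all $n\ge1$ and $z\in\Omega$.

Besides Banach's contraction principle, we use only the following textbook facts [3].

- Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed.
- The metric projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ is nonexpansive. A point $p\in\Omega$ equals $P_\Omega y$ if and only if $\langle y-p,z-p\rangle\le0$ for all $z\in\Omega$.

The next lemma only identifies the limit. It is well known (see [2, 4]), and we include its proof.

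**Lemma 2.1.** *Let $S_i:C\to C$, $i\ge1$, be quasi-nonexpansive with $\Omega=\bigcap_iFix(S_i)\ne\emptyset$, and let $f$ be a $\theta$-contraction with respect to $\Omega$. Then $\Omega$ is closed and convex, $P_\Omega\circ f$ has a unique fixed point $\omega$, and*
$$\langle f(\omega)-\omega,z-\omega\rangle\le0,\qquad z\in\Omega. \tag{2.1}$$

*Proof.* A point $z\in C$ lies in $\Omega$ if and only if $\|S_ix-z\|^2\le\|x-z\|^2$ for all $i$ and all $x\in C$; for sufficiency, take $x=z$. Each of these inequalities is affine in $z$, so $\Omega$ is closed and convex. Banach's principle applies to $P_\Omega\circ f$ on $\Omega$, and (2.1) expresses that $\omega=P_\Omega f(\omega)$. □

## 3. Main results

**Theorem 3.1** (Zhang and Wang [14, Theorem 3.1])**.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Assume the following.*

(i) *Each $S_i:C\to C$, $i\ge1$, is quasi-nonexpansive, each $I-S_i$ is demiclosed at $0$, and $\Omega=\bigcap_{i=1}^\infty Fix(S_i)\neq\emptyset$.*

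(ii) *For some $\theta\in[0,1)$, each $f_n:C\to C$ is a $\theta$-contraction with respect to $\Omega$, and $\{f_n\}$ is stable on $\Omega$.*

(iii) *$1=\alpha_0>\alpha_1>\alpha_2>\cdots$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*

(iv) *$\lambda_n\in(0,1]$ and $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<1$.*

*Then, for every $x_1\in C$, the sequence defined by (1.1) converges strongly to the unique fixed point $\omega\in\Omega$ of $P_\Omega\circ f_1$.*

The proof follows two short lemmas. Put $S_0=I$ and
$$w_{n,0}=(1-\lambda_n)(1-\alpha_n),\qquad w_{n,i}=\lambda_n(\alpha_{i-1}-\alpha_i)\quad(1\le i\le n).$$
Then (1.1) is the convex combination
$$x_{n+1}=\alpha_nf_n(x_n)+\sum_{i=0}^nw_{n,i}S_ix_n,\qquad w_{n,i}\ge0,\qquad \sum_{i=0}^nw_{n,i}=1-\alpha_n, \tag{3.1}$$
and (iii) and (iv) give
$$\lim_{n\to\infty}\frac{w_{n,i}}{\alpha_n}=\infty\quad\text{for each fixed } i\ge0. \tag{3.2}$$
With $\omega$ given by Lemma 2.1, set $a=1-\theta$, $u=f_1(\omega)-\omega$, $s_n=\|x_n-\omega\|^2$ and
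$$\delta_n=2\langle u,x_{n+1}-\omega\rangle-as_{n+1}-\sum_{i=0}^n\frac{w_{n,i}}{\alpha_n}\|S_ix_n-x_{n+1}\|^2 .$$

**Lemma 3.2.** *For every $n\ge1$, we have $s_{n+1}\le(1-a\alpha_n)s_n+\alpha_n\delta_n$.*

*Proof.* Polarization and $\|S_ix_n-\omega\|^2\le s_n$ give, for $i\ge0$,
$$2\langle S_ix_n-\omega,x_{n+1}-\omega\rangle\le s_n+s_{n+1}-\|S_ix_n-x_{n+1}\|^2 .$$
By (ii), $f_n(x_n)-\omega$ differs from $u$ by the vector $f_n(x_n)-f_n(\omega)$, whose norm is at most $\theta\sqrt{s_n}$. Hence
$$2\langle f_n(x_n)-\omega,x_{n+1}-\omega\rangle\le\theta(s_n+s_{n+1})+2\langle u,x_{n+1}-\omega\rangle .$$
Add these inequalities with the weights $w_{n,i}$ and $\alpha_n$. By (3.1), the result is
$$2s_{n+1}\le(1-a\alpha_n)(s_n+s_{n+1})+2\alpha_n\langle u,x_{n+1}-\omega\rangle-\sum_{i=0}^nw_{n,i}\|S_ix_n-x_{n+1}\|^2 .$$
Subtracting $s_{n+1}$ gives the assertion. □

**Lemma 3.3.** *We have $\limsup_n\delta_n\le0$.*

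*Proof.* Suppose that $\delta_n\ge\varepsilon>0$ along a subsequence. All limits below are taken along it. For these $n$,
$$a\|x_{n+1}-\omega\|^2+\sum_{i=0}^n\frac{w_{n,i}}{\alpha_n}\|S_ix_n-x_{n+1}\|^2\le2\|u\|\,\|x_{n+1}-\omega\| .$$
Hence $\|x_{n+1}-\omega\|\le2\|u\|/a$, and so the sum is at most $4\|u\|^2/a$. By (3.2),
$$S_ix_n-x_{n+1}\to0\quad\text{for each } i\ge0 .$$
Passing to a further subsequence, we may assume that $x_{n+1}\rightharpoonup z\in C$. Since $S_0=I$, it follows that $x_n\rightharpoonup z$ and $x_n-S_ix_n\to0$ for every $i$. Demiclosedness gives $z\in\Omega$. But then (2.1) yields
$$\varepsilon\le\delta_n\le2\langle u,x_{n+1}-\omega\rangle\to2\langle u,z-\omega\rangle\le0,$$
a contradiction. □

*Proof of Theorem 3.1.* Let $\varepsilon>0$. By Lemma 3.3, there is $N$ such that $\delta_n\le a\varepsilon$ for all $n\ge N$. For such $n$, Lemma 3.2 gives $s_{n+1}-\varepsilon\le(1-a\alpha_n)(s_n-\varepsilon)$, and therefore
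$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-a\alpha_k).$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to\omega$. □

*Remark 3.4.* The last paragraph is the usual proof of Xu's lemma [9], and the estimate of the $f_n$ term in Lemma 3.2 is standard for viscosity methods (see [10]). The usual practice is to absorb the resulting multiple of $s_{n+1}$ into the left side. Keeping $-as_{n+1}$ inside $\delta_n$ instead is what makes a prior bound on $\{x_n\}$ unnecessary.

The argument gives slightly more at no extra cost.

**Corollary 3.5.** *Assume* (i) *and* (ii)*. Let $\alpha_n\in(0,1]$ satisfy $\sum_n\alpha_n=\infty$, and let $x_1\in C$. If $\{x_n\}$ satisfies (3.1) with any weights for which (3.2) holds, then $x_n\to\omega$. In particular, Theorem 3.1 remains true with* (iv) *replaced by*
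$$\lambda_n\in(0,1]\quad\text{and}\quad\lambda_n(1-\lambda_n)/\alpha_n\to\infty. \tag{3.3}$$

*Proof.* The proof above uses the parameters only through (3.1), (3.2), $0<\alpha_n\le1$ and $\sum_n\alpha_n=\infty$. For the weights of (1.1), conditions (iii) and (3.3) imply (3.2), since $\lambda_n$ and $1-\lambda_n$ are both at least $\lambda_n(1-\lambda_n)$. □

Ratio conditions resembling (3.3) occur for other viscosity schemes; see, for example, [13].

## 4. Application to variational inequality problem

Let $F:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitz, where $0<\eta\le L$. Consider the problem of finding $x^*\in\Omega$ with
$$\langle F(x^*),z-x^*\rangle\ge0,\qquad z\in\Omega. \tag{4.1}$$
The known reduction of the hybrid steepest descent method [11] to the viscosity method (see [2, 14]) gives the following.

**Theorem 4.1.** *Let $C=H$, and assume* (i)*,* (iii) *and (3.3). Let $0<\mu<2\eta/L^2$ and*
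$$T_n=\frac1{1-\alpha_n}\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_i^{\lambda_n}.$$
*Then, for every $x_1\in H$, the sequence $x_{n+1}=(I-\mu\alpha_nF)T_nx_n$ converges strongly to the unique solution of (4.1).*

*Proof.* Expanding the square shows that $I-\mu F$ is Lipschitz with constant $\theta=(1-2\mu\eta+\mu^2L^2)^{1/2}<1$. For $z\in\Omega$ and $x\in H$, we have $T_nz=z$ and $\|T_nx-z\|\le\|x-z\|$. Hence $f_n=(I-\mu F)T_n$ satisfies (ii), and the iteration is (1.1) for this choice. By Corollary 3.5, it converges to the unique point $\omega$ with $\omega=P_\Omega(\omega-\mu F(\omega))$. This equation is equivalent to (4.1). □

## 5. Example

The following example shows that the ratio in (3.3) cannot merely be bounded away from zero.

**Example 5.1.** Take $C=H=\mathbb R$, $S_i\equiv0$, $f_n\equiv1$, $\alpha_0=1$ and $\alpha_n=1/(n+2)$ for $n\ge1$. Conditions (i)–(iii) hold, $\omega=0$, and (1.1) becomes
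$$x_{n+1}=\frac{1+(n+1)(1-\lambda_n)x_n}{n+2}.$$
If $\lambda_n=1/\sqrt{n+1}$, then (iv) fails but (3.3) holds, so $x_n\to0$ by Corollary 3.5. If $\lambda_n=1/(n+1)$, then $\lambda_n(1-\lambda_n)/\alpha_n\to1$. In this case the choice $x_1=1/2$ gives $x_n=1/2$ for all $n$, so $\{x_n\}$ does not converge to $\omega$.

## References

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901 (2017).

[2] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014** (2014), Article 17.

[3] H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, Cham, (2017).

[4] W. G. Dotson, Jr., *Fixed points of quasi-nonexpansive mappings*, J. Austral. Math. Soc., **13** (1972), 167–170.

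[5] S. He, C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., **2013** (2013), 8 pages.

[6] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[7] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl., **59** (2010), 74–79.

[8] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[9] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2), **66** (2002), 240–256.

[10] H.-K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298** (2004), 279–291.

[11] I. Yamada, N. Ogura, *Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings*, Numer. Funct. Anal. Optim., **25** (2004), 619–655.

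[12] Y. Yao, Z. Yao, A. A. N. Abdou, Y. J. Cho, *Self-adaptive algorithms for proximal split feasibility problems and strong convergence analysis*, Fixed Point Theory Appl., **2015** (2015), Article 205.

[13] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint, arXiv:2612.09454 (2026).

[14] C. Zhang, Y. Wang, *General viscosity iterative method for a sequence of quasi-nonexpansive mappings*, J. Nonlinear Sci. Appl., **9** (2016), 5672–5682.
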